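# A MIDPOINT PROOF OF THE DSIC CHARACTERIZATION FOR THE AUTO-BIDDING META-GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Auto-bidding Meta-Game (AMG), an advertiser with quasi-linear utility and a private value in $[0,\bar v]$ reports a single cost target. The main theorem of Anonymous (2027) is Myerson's characterization for this game: if a zero report pays zero, a mechanism is Dominant-Strategy Incentive Compatible (DSIC) exactly when its allocation is non-decreasing and its payment is given by Myerson's integral formula. We give a shorter proof of the full statement, with no regularity assumption on the allocation or the payment. The difference of two truthful payment rules obeys a known inequality. Adding two copies of that inequality at a midpoint shows that *twice the difference obeys it too*, so the difference is constant. This step uses no derivative, convexity, Riemann sum, or integral.

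## 1 INTRODUCTION

An advertiser using Target-CPA (tCPA) auto-bidding names a price per conversion and leaves the individual bids to the platform. If it is charged the price it names, it generally gains by naming less than its value. Anonymous (2027) model this interaction as the AMG and restore truthfulness with a rebate. Their design rests on their Theorem 1, an instance of Myerson (1981): only monotone allocations can be made truthful, and each has exactly one normalized truthful payment.

Two parts of that theorem are quick: truthfulness forces monotonicity, and Myerson's payment is truthful. The work lies in showing that *no other payment* is truthful. The familiar calculus derivation does not cover allocations with jumps, or the Cantor function (Apt & Heering, 2022). Complete proofs use Lebesgue's fundamental theorem of calculus, a theorem on functions differentiable outside a countable set, or a squeeze between Riemann sums. This note replaces those tools with the addition of two inequalities. Appendix B discusses earlier work in detail.

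### 1.1 Our Results

The theorem is classical, and the contribution is its proof.

- **Uniqueness by doubling.** We prove Theorem 1 of Anonymous (2027) in both directions, for arbitrary real-valued allocation and payment rules. A single inequality gives both monotonicity and uniqueness. The inequality appears in Apt & Heering (2022), and the simplification is to observe that its solutions are closed under doubling.
- **No imported difficulty.** The proof invokes no lemma of Anonymous (2027) and no envelope or revenue-equivalence theorem. Even the Riemann integrability of monotone functions can be deduced from it (Remark 1).

For completeness we also derive the accompanying guarantees of individual rationality and first-price welfare optimality, by the standard argument.

## 2 PRELIMINARIES

### 2.1 Auto-bidding and the AMG

Each of $N$ advertisers has a private per-conversion value $v_i\in[0,\bar v]$ and submits a target $\tau_i\in[0,\bar v]$. A mechanism assigns to each report profile the expected conversions $G_i(\tau_i;\vec\tau_{-i})$ and the payment $P_i(\tau_i;\vec\tau_{-i})$ of every advertiser. For Theorem 1 these are arbitrary real-valued functions. We assume no boundedness, measurability, or continuity.

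### 2.2 Advertiser model

Advertiser $i$ maximizes $v_iG_i-P_i$. With $i$ and $\vec\tau_{-i}$ fixed, we write $G(r)$ and $P(r)$ for its allocation and payment at report $r$.

**Definition 1.** *A payment rule $P$ **implements** $G$ if no type $b$ prefers any report $a$ to the truth, that is, $bG(b)-P(b)\ge bG(a)-P(a)$. Equivalently,*

$$P(b)-P(a)\;\le\; b\,[G(b)-G(a)]\qquad\text{for all }a,b\in[0,\bar v]. \tag{1}$$

*A mechanism is **DSIC** if* (1) *holds for every advertiser and every rival profile.*

Throughout, $a$ and $b$ may come in either order, and $\int_a^b=-\int_b^a$.

## 3 MECHANISM DESIGN

### 3.1 The DSIC characterization: uniqueness by doubling

**Theorem 1** (Myerson, 1981; Theorem 1 of Anonymous, 2027)**.** *Suppose $P_i(0;\vec\tau_{-i})=0$ for all $i$ and $\vec\tau_{-i}$. The mechanism is DSIC if and only if, for all $i$ and $\vec\tau_{-i}$,*

- *$G$ is non-decreasing on $[0,\bar v]$, and*
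- *$P=P^*$, where $P^*(r):=rG(r)-\int_0^rG(z)\,dz$.*

Appendix A gives the proof, whose idea is geometric. Between reports $a$ and $b$, the increments of two truthful payments differ by at most the area of the rectangle with corners $(a,G(a))$ and $(b,G(b))$. Cutting at the midpoint of $a$ and $b$ leaves two such rectangles with exactly half the total area, however $G$ jumps. The bound therefore implies itself with a factor of two to spare.

**What is simpler.** Table 1 compares the steps that force the payment. The most elementary earlier proof we know is the Riemann-sum argument used by Anonymous (2027). It reconstructs the integral from the incentive constraints, so it must form approximating sums and show that they converge. We only compare $P$ with a payment already known to be truthful, and so there is nothing to approximate.

Table 1: What each proof uses, beyond pairwise incentive constraints, to show that the payment is unique for an arbitrary monotone $G$.

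| Proof | Ingredients |
|---|---|
| Krishna (2009); Börgers (2015) | Convexity and absolute continuity of truthful utility; Lebesgue's fundamental theorem of calculus |
| Apt & Heering (2022) | Continuity and derivative of the payment difference; countability of jumps; the Goldowski–Tonelli theorem |
| Anonymous (2027) | Two-sided bounds on truthful utility; sums over partitions; identification with lower and upper Riemann sums; a mesh estimate and limit |
| This note | One addition at a midpoint; unboundedness of $2^n$ |

**Remark 1** (The integral hides no work)**.** Let $G$ be non-decreasing, and let $I(r)$ be either its lower or its upper Darboux integral over $[0,r]$. Both exist for every bounded function, are additive over adjacent intervals, and respect constant bounds on the integrand. Hence $I(b)-I(a)\ge(b-a)G(a)$, which is (1) for the payment $rG(r)-I(r)$. The doubling step in Appendix A applies to any two implementing payments, so these two agree. Thus the lower and upper integrals coincide, and integrability is a consequence of the argument.

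**Remark 2** (An infinite step is unavoidable)**.** Take $G(r)=r$ and finitely many types $0=t_0<\dots<t_k$. Starting from $P(0)=0$, choose each increment $P(t_j)-P(t_{j-1})$ anywhere between $t_{j-1}(t_j-t_{j-1})$ and $t_j(t_j-t_{j-1})$. Summing increments verifies (1) for every pair of these types. So finitely many incentive constraints cannot determine the payment. In our uniqueness argument, the only infinite step is that $2^n$ is unbounded.

### 3.2 Welfare optimality and individual rationality

In the first-price setting there are $M$ impressions with possibly random conversion rates $q_{i,j}\in[0,1]$. Impression $j$ goes to an advertiser with the highest score $\tau_iq_{i,j}$. Ties are broken independently of reports, and an impression may stay unallocated if all scores are zero. The allocation $G_i$ is the expected sum of $q_{i,j}$ over the impressions that $i$ wins. Put

$$W(\vec\tau):=\sum_iv_iG_i(\tau_i;\vec\tau_{-i}),\qquad W^{\rm opt}:=\mathbb E\sum_j\max_iv_iq_{i,j}.$$

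**Corollary 2** (Theorem 2 of Anonymous, 2027)**.** *Suppose each $G_i$ is non-negative and non-decreasing in $\tau_i$, as holds under first-price, and the payments are $P^*$. Then truthful reporting is weakly dominant, and:*

1. (Welfare, under first-price.) *$W(\vec v)=W^{\rm opt}\ge W(\vec\tau)$ for every report profile $\vec\tau$. The inequality is strict if, with positive probability, $\vec\tau$ gives some impression to a winner whose value for it is not maximal.*
2. (Individual rationality.) *A truthful advertiser has utility $\int_0^{v_i}G_i(z;\vec\tau_{-i})\,dz\ge0$.*

The proof is in Appendix A.

## 4 CONCLUSION

For quasi-linear advertisers with values in an interval, the truthful payment is unique up to a constant because the inequality governing the difference of two such payments survives doubling. Together with the usual check of Myerson's formula, this proves the AMG characterization for all allocations, with or without jumps.

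## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been checked in a proof assistant.

## A DEFERRED PROOFS

**Restatement.** Let $G,P:[0,\bar v]\to\mathbb R$ with $P(0)=0$. Then (1) holds if and only if $G$ is non-decreasing and $P=P^*$. Theorem 1 is this statement for each advertiser and rival profile.

*Proof of Theorem 1.*

**Sufficiency.** If $G$ is non-decreasing, the definition of $P^*$ gives

$$b\,[G(b)-G(a)]-[P^*(b)-P^*(a)]=\int_a^b[G(z)-G(a)]\,dz\;\ge\;0,$$

since the integrand is zero or has the sign of $b-a$. So $P^*$ implements $G$.

**Necessity: monotonicity.** Suppose $P$ and $Q$ both implement $G$, and put $D=P-Q$. Adding (1) for $P$ to the constraint $Q(a)-Q(b)\le a\,[G(a)-G(b)]$ gives

$$D(b)-D(a)\;\le\;(b-a)\,[G(b)-G(a)]\qquad\text{for all }a,b. \tag{2}$$

For $Q=P$ the left side is zero, so $G$ is non-decreasing.

**Necessity: doubling.** If any function $D$ satisfies (2), then so does $2D$. Indeed, put $m=(a+b)/2$ and add (2) for the pairs $(a,m)$ and $(m,b)$:

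$$D(b)-D(a)\;\le\;\tfrac{b-a}{2}\,[G(m)-G(a)]+\tfrac{b-a}{2}\,[G(b)-G(m)]\;=\;\tfrac{b-a}{2}\,[G(b)-G(a)].$$

Hence $2^nD$ satisfies (2) for every $n$. The right side of (2) does not depend on $n$, so $D(b)\le D(a)$. This holds for all $a,b$ in either order, so $D$ is constant.

Since $G$ is non-decreasing, sufficiency allows the choice $Q=P^*$. Then $D(0)=0$, and so $P=P^*$. ∎

**Restatement.** With payments $P^*$ on non-negative, non-decreasing allocations, truth is weakly dominant and individually rational. Under first-price it also maximizes welfare.

*Proof of Corollary 2.* Dominance follows from Theorem 1, and truthful utility is $vG(v)-P^*(v)=\int_0^vG\ge0$.

Under first-price, raising a report never loses an impression, so the allocation satisfies the hypotheses. Let $w_j(\vec\tau)$ be the value $v_iq_{i,j}$ of the winner of impression $j$, or zero if there is none. Then

$$W^{\rm opt}-W(\vec\tau)=\mathbb E\sum_j\Big[\max_iv_iq_{i,j}-w_j(\vec\tau)\Big].$$

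Every bracket is non-negative. All of them vanish at $\vec\tau=\vec v$, where scores equal values. If some bracket is positive with positive probability, the expectation is positive. ∎

## B RELATED WORK

**Comparing two payment rules.** The closest work is Apt & Heering (2022). The plan of subtracting two truthful payments is taken from them, and (2) is a one-sided form of their inequality (9). The proofs diverge after that point:

- They show that $D$ is continuous and has derivative zero wherever $G$ is continuous. This settles piecewise continuous allocations by elementary calculus (their Theorem 9). For general allocations they invoke the Goldowski–Tonelli theorem (their Theorems 11 and 12).
- We apply (2) to the two halves of an interval. The value $G(m)$ cancels, so the discontinuities of $G$ never enter.

Our sufficiency and monotonicity arguments are the standard ones (Myerson, 1981; Nisan, 2007).

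**Reconstructing truthful utility.** Most proofs instead show that $vG(v)-P(v)$ is an indefinite integral of $G$. Krishna (2009) and Börgers (2015) use convexity. Milgrom & Segal (2002) prove an envelope theorem that also covers utilities nonlinear in the type, which we do not treat. Anonymous (2027) use the classical squeeze between Riemann sums. For general outcome spaces, Heydenreich et al. (2009) characterize uniqueness of payments through a graph of incentive constraints.

**Halving arguments.** Improving a bound by bisection is an old device. It solves the exercise that $|f(x)-f(y)|\le(x-y)^2$ forces $f$ to be constant, and it gives uniqueness in the sewing lemma of Feyel & de La Pradelle (2006). Unrolled, our induction is a telescoping sum over a dyadic partition, so it rests on the same cancellation as the Riemann-sum proof. The gain is that the cancellation is checked once, on three points, and is never related to an integral. We know of no earlier proof of Myerson's characterization in this form, although an argument this short may be folklore.
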